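\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Eigenvalue Signs and the Decay of the Lanczos Entries in\\
MINRES and MR-II for Symmetric Discrete Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MINRES and MR-II replace a symmetric matrix of order $n$ by a rank $k$
approximation with error $\gamma_k$, built from Lanczos entries
$\alpha_k,\beta_k$. We determine how these three quantities depend on the signs
of the eigenvalues. We assume that the singular values $\sigma_j$ decay like
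$j^{-\rho}$, $\rho>0$, that a fraction $\kappa$ of the eigenvalues is positive,
that the eigenvalues satisfy a weak separation condition, and that the
coefficients of the starting vector are subexponential in $k$. In exact
arithmetic, as $k\to\infty$ and $n/k\to\infty$, we prove the following:
(i) $\gamma_k/\sigma_{k+1}$ tends to an explicit constant in $(1,4)$ that depends
only on $\rho$ and $\kappa$;
(ii) $\alpha_k/\sigma_k$ and $\beta_k/\sigma_k$ converge in the mean to explicit
constants, and the first is zero exactly when $\kappa=1/2$;
(iii) if the singular values are also separated, LSQR needs between one and two
times as many matrix-vector products as MR-II for the same $\gamma_k$, and the
factor is two exactly when $\kappa=1/2$;
(iv) the entries converge individually if the eigenvalues of each sign are
regularly distributed and the normalized spectral weights obey a moment bound and
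have limiting local statistics. This holds almost surely for white noise of
fixed level when $\sigma_j=j^{-\rho}$, the signs are periodic and $\log n=o(k)$;
(v) for $n=\infty$, arbitrarily small relative changes in the coefficients of
the starting vector can destroy the convergence in (iv).
\end{abstract}

\section{Introduction}\label{intro}

We are concerned with a discrete ill-posed problem
\begin{equation}\label{problem}
 Ax=b,\qquad A=A^T\in\R^{n\times n},\qquad b=\hat b+e,
\end{equation}
in which $e$ is noise. Let $(\lambda_j,v_j)$ be the eigenpairs of $A$, ordered so
that the singular values $\sigma_j=|\lambda_j|$ do not increase. We treat the case
in which $\sigma_j$ decays like $j^{-\rho}$. Such a problem is called mildly
ill-posed for $\rho\le1$ and moderately ill-posed for $\rho>1$.

MINRES \cite{paige75} and MR-II \cite{hanke95} run the Lanczos process from $b$
and from $Ab$, respectively. After $k$ steps they have replaced $A$ by a matrix of
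rank $k$. We write $\gamma_k$ for the 2-norm error of this replacement, and
$\alpha_k$ and $\beta_k$ for the diagonal and subdiagonal Lanczos entries. The
truncated SVD attains the least possible error $\sigma_{k+1}$.

Huang and Jia \cite{huang} bounded $\gamma_k$ for MR-II by means of the angle
between the Krylov subspace and the dominant eigenspace, and proved that
$|\alpha_{k+2}|,\beta_{k+1}\le\gamma_k$. Their experiments show more than these
bounds explain. The error $\gamma_k$ stays close to $\sigma_{k+1}$, and MR-II does
the work of LSQR \cite{paige82} at half the cost. The entries follow the singular
values, with one exception: for the problem {\sf phillips} the diagonal entries
eventually fall much faster, although the subdiagonal entries do not.

The singular values cannot be expected to account for this exception, since it
concerns the Rayleigh quotients $\alpha_k$, in which eigenvalues of opposite signs
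cancel. This leads to the question of the present paper.
\emph{Do $\alpha_k/\sigma_k$, $\beta_k/\sigma_k$ and $\gamma_k/\sigma_{k+1}$ have
limits, and how do the limits depend on the signs of the eigenvalues?}

The results that we know for ill-posed problems are inequalities. Gazzola, Onunwor,
Reichel and Rodriguez \cite{gazzola} bound products of the $\beta_i$ in terms of
the eigenvalues. For LSQR and $\rho>1/2$, Jia \cite{jia} proves
$\gamma_k\le(1+\eta_k^2)^{1/2}\sigma_{k+1}$, with a bound for $\eta_k$ that
contains factors growing with $k$. It does not show that
$\gamma_k/\sigma_{k+1}$ is bounded.

A second line of work concerns discrete orthogonal polynomials. The constrained
equilibrium problem of Rakhmanov \cite{rakhmanov} and of Dragnev and Saff
\cite{dragnev} describes their zeros and $k$th root asymptotics. It was applied to
Krylov methods by Kuijlaars \cite{kuijlaars} and by Beckermann and Kuijlaars
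\cite{beckermann}. Kuijlaars and Van Assche \cite{kva} express the zero
distribution as a mixture of arcsine laws when the recurrence coefficients are
\emph{assumed} to have scaled limits. The same relation is used under the same
assumption for random matrices in \cite{bmw}. Proving that the individual
coefficients converge is a different matter. Baik, Kriecherbauer, McLaughlin and
Miller \cite{bkmm} do so for analytic weights and node densities, but noisy weights
have no smoothness. The theorems of Denisov \cite{denisov} and Remling
\cite{remling} need absolutely continuous spectrum, and here there is none.

In this paper we find the three limits. They depend on the signs only through the
fraction $\kappa$ of positive eigenvalues. Under weak assumptions,
$\gamma_k/\sigma_{k+1}$ converges and the normalized entries converge in the mean.
This part adapts the potential theory cited above to eigenvalues that accumulate
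at zero. The individual entries are more delicate. We prove that they converge
when the spectral weights have limiting local statistics, with no smoothness at
all, and that this hypothesis cannot be dropped. The main new idea is as follows.
Near a given eigenvalue, step $k$ corresponds to a space of band-limited
functions. For a fixed local pattern of weights, few bandwidths can obstruct
convergence. As the eigenvalue moves along the spectrum, the bandwidth changes
but the statistics of the pattern do not.

Section~\ref{model} fixes the model and defines the limits. Section~\ref{mean}
treats $\gamma_k$ and convergence in the mean, and Section~\ref{lsqr} compares
MR-II with LSQR. Section~\ref{indiv} treats the individual entries. Examples and
conclusions are in Sections~\ref{examples} and~\ref{concl}.

Arithmetic is exact throughout. We write $p=1/\rho$ and $t_\pm=\max(\pm t,0)$. The
letters $c$ and $C$ denote positive constants that may change from line to line.

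\section{The Lanczos process and the spectral model}\label{model}

The Lanczos process produces orthonormal vectors with
\[
 Aq_i=\beta_{i-1}q_{i-1}+\alpha_iq_i+\beta_iq_{i+1},\qquad \beta_0=0,\quad
 \beta_i>0\ \ (i\ge1).
\]
In matrix form, $AQ_k=Q_{k+1}T_k$. The columns of $Q_k$ span the Krylov subspace
$\mathcal K_k$, and
\[
 \gamma_k=\|A-Q_{k+1}T_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|.
\]
Choose the signs of the $v_j$ so that $q_1$ is a positive multiple of
$\sum_{j\le n}\sqrt{w_j}\,v_j$. The \emph{weights} are $w_j=(v_j^Tb)^2$ for MINRES
and $w_j=\lambda_j^2(v_j^Tb)^2$ for MR-II. We assume that they are positive.

Fix an infinite sequence of distinct nonzero numbers $\lambda_j$. The problem of
order $n\le\infty$ uses the first $n$ of them. Limits are taken along any sequence
of problems and step numbers $k\to\infty$, so that $n$ and the weights may depend
on $k$. Our assumptions are the following.
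\begin{itemize}
\item[(A1)] $j^\rho\sigma_j\to1$, and $\#\{i\le j:\lambda_i>0\}/j\to\kappa\in[0,1]$.
\item[(A2)] $\displaystyle\lim_{\delta\to0}\ \limsup_{j\to\infty}\ \frac1j
 \sum_{i:\ 0<|1-\lambda_i/\lambda_j|<\delta}\log\frac1{|1-\lambda_i/\lambda_j|}=0$.
\item[(A3)] $n/k\to\infty$, $\sum_{j\le n}w_j\le e^{o(k)}$, and
 $\min_{j\le Ck}w_j\ge e^{-o(k)}$ for every fixed $C$.
\end{itemize}
Any other positive limit in (A1) is removed by scaling $A$.

\begin{rem}\label{remA}
(A2) is a separation condition of the kind used in \cite{dragnev}. It holds if the
numbers $\sigma_j^{-p}$ belonging to each sign are uniformly discrete, that is,
have mutual distances bounded below. Indeed, the $l$th neighbour of $\lambda_j$
then has $|1-\lambda_i/\lambda_j|\ge cl/j$, and the sum is
$O(j\delta\log(1/\delta))$.

For (A3), consider the usual Picard model $v_j^Tb=\hat b_j+\eta\xi_j$, with
$|\hat b_j|=\sigma_j^{1+\beta}$ and independent standard normal $\xi_j$. Let the
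noise level $\eta\in[0,1]$ depend on $k$ in any deterministic way. The event
$|v_j^Tb|<k^{-4}|\hat b_j|$ has probability $O(k^{-4})$, uniformly in $\eta$ and
$j$. By the Borel--Cantelli lemma over $j\le k^2$ and the law of large numbers,
(A3) holds almost surely for both methods if $n/k\to\infty$ and $\log n=o(k)$.
Thus (A3) covers steps both before and after the noise starts to dominate the data.
\end{rem}

We define $\alpha_*$ and $\beta_*>0$, with $|\alpha_*|\le2\beta_*$, by
\begin{equation}\label{const}
 \phi(\theta)=\alpha_*+2\beta_*\cos\theta,\qquad
 \frac1\pi\int_0^\pi\phi_+^p\,d\theta=\kappa,\qquad
 \frac1\pi\int_0^\pi\phi_-^p\,d\theta=1-\kappa,
\end{equation}
and we put $\gamma_*=|\alpha_*|+2\beta_*$. The quotient
$\int(a+\cos\theta)_+^p/\int|a+\cos\theta|^p$ increases continuously and strictly
from $0$ to $1$ as $a$ runs through $[-1,1]$. Hence \eqref{const} has exactly one
solution, and $\alpha_*$ has the sign of $2\kappa-1$. In terms of
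\[
 \Psi(\rho)=\Big(\frac1\pi\int_0^\pi|\cos\theta|^p\,d\theta\Big)^{-\rho}
 =\left(\frac{\sqrt\pi\,\Gamma(1+p/2)}{\Gamma(1/2+p/2)}\right)^{\rho},
\]
the two extreme cases are
\begin{equation}\label{special}
\begin{aligned}
 \kappa=\tfrac12:&\qquad \alpha_*=0,\quad \gamma_*=2\beta_*=\Psi(\rho),\\
 \kappa\in\{0,1\}:&\qquad \gamma_*=2|\alpha_*|=4\beta_*=\Psi(\rho/2)^2.
\end{aligned}
\end{equation}
By the monotonicity of power means, $\Psi$ increases strictly from $1$ to $2$.

\section{The rank $k$ approximations and the mean decay of the entries}\label{mean}

\begin{thm}\label{thmA}
Under {\rm(A1)--(A3)},
\begin{equation}\label{gam}
 \frac{\gamma_k}{\sigma_{k+1}}\to\gamma_*\in(1,4),
\end{equation}
and the same limit holds for $\|(I-Q_kQ_k^T)A(I-Q_kQ_k^T)\|/\sigma_{k+1}$. Moreover,
\begin{equation}\label{ces}
 \frac1k\sum_{k<i\le2k}\left(\Big|\frac{\alpha_i}{\sigma_i}-\alpha_*\Big|
 +\Big|\frac{\beta_i}{\sigma_i}-\beta_*\Big|\right)\to0.
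\end{equation}
\end{thm}

We call the numbers $x_j=k^\rho\lambda_j$, $j\le n$, the \emph{nodes}, and set
$\|P\|^2=\sum_jw_j|P(x_j)|^2$. Let $E=[\alpha_*-2\beta_*,\alpha_*+2\beta_*]$, an
interval containing $0$. Let $\mu_t$ be the image of $\pi^{-1}dr\,d\theta$ on
$(0,t)\times(0,\pi)$ under $(r,\theta)\mapsto r^{-\rho}\phi(\theta)$. This is a
mixture of the arcsine laws of the nested intervals $r^{-\rho}E$. By \eqref{const},
\[
 \mu_\infty((x,\infty))=\kappa x^{-p},\qquad
 \mu_\infty((-\infty,-x))=(1-\kappa)x^{-p}\qquad(x>0).
\]
Therefore $k^{-1}\sum_j\delta_{x_j}\to\mu_\infty$ away from $0$. The probability
measure $\mu=\mu_1$ satisfies $\mu\le\mu_\infty$, with equality outside $E$, and it
gives mass at most $C\sqrt\ell$ to any interval of length $\ell$. If $g_E$ is the
Green function of $E$ with pole at infinity, then
\[
 \int\log|z-x|\,d\mu(x)=F+U(z),\qquad F=\log\beta_*+\rho,\qquad
 U(z)=\int_0^1g_E(r^\rho z)\,dr.
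\]
The function $U$ is continuous, zero on $E$, and positive elsewhere.

\begin{lem}\label{lemW}
Let $m=k$ or $m=k+1$. There are monic polynomials $W$ of degree $m$, whose zeros
are distinct nodes with weights at least $e^{-o(k)}$, such that:
\begin{itemize}
\item[(a)] all the other nodes lie within $o(1)$ of $E$;
\item[(b)] $k^{-1}\log|W^\flat|\to F+U$ locally uniformly in $\mathbb C$, where
$W^\flat(z)=W(z)/(z-x_*)$ and $x_*$ is a zero nearest to $z$;
\item[(c)] $|W'(x_j)|\ge e^{kF-o(k)}$ at all zeros. For every $\delta>0$ there is
$c>0$ such that $|W'(x_j)|\ge e^{k(F+c)}$ when $\dist(x_j,E)\ge\delta$ and $k$ is large.
\end{itemize}
\end{lem}

\begin{proof}
Fix a compact interval $J$ of positive length in the interior of $E$, with
$0\notin J$. For small $\epsilon>0$ let
\[
 \mu^\epsilon=\mu|_{\{|x|>\epsilon\}}+t(\mu_\infty-\mu)|_J,
\]
where $t=O(\sqrt\epsilon)$ makes the total mass one. As $\epsilon\to0$, its
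potential tends to $F+U$ locally uniformly. Take as zeros all nodes outside
$E\cup[-\epsilon,\epsilon]$, together with nodes in $E\setminus[-\epsilon,\epsilon]$
chosen so that the normalized zero counting measures tend to $\mu^\epsilon$. This
is possible because $\mu^\epsilon\le\mu_\infty$. There are spare nodes in $J$, so
the number of zeros can be made exactly $m$. Their indices are $O(k)$.

For $|z|\le R$ write
\[
 \log|z-x|=\log\max(|z-x|,\delta)-\big(\log(\delta/|z-x|)\big)_+.
\]
The average of the first term over the zeros converges uniformly in $z$, since
$|x_j|\le C(k/j)^\rho$ makes it uniformly integrable. A zero $x_i\ne x_*$
satisfies $|z-x_i|\ge|x_i-x_*|/2$. If the second term is nonzero for some zero,
then $\epsilon\le|x_*|\le R+1$, and the index of $x_*$ is comparable to $k$.
Hence the sum of the second term over $x_i\ne x_*$ is at most the sum in (A2) at
that index, with $2\delta/\epsilon$ in place of $\delta$. Letting $\delta\to0$
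proves (b) with the potential of $\mu^\epsilon$ as the limit. Now let $\epsilon$
tend to zero slowly enough with $k$. This gives (a), (b) and the bound on the weights.

For $|x_j|\le R$, (c) follows from (b). For a zero with $|x_j|>R$ we have
\[
 \log|W'(x_j)|=(m-1)\log|x_j|+\sum_{i\ne j}\log|1-\lambda_i/\lambda_j|,
\]
the sum being over the zeros. By (A2) there is a fixed $\delta_0\in(0,1)$ such that
the terms with $|1-\lambda_i/\lambda_j|<\delta_0$ contribute at least $-Cj\ge-C'k$.
The others contribute at least $m\log\delta_0$. Taking $R$ large completes the proof.
\end{proof}

We record two consequences. By (a) and (b),
\begin{equation}\label{Wnodes}
 \max_j|W(x_j)|\le e^{kF+o(k)}.
\end{equation}
Lagrange interpolation at the zeros of $W$, with $m=k+1$, and the inequality
$|W(z)/(z-x_j)|\le|W^\flat(z)|$ give
\begin{equation}\label{BW}
 |P(z)|\le e^{kU(z)+o(k)}\|P\|\qquad(\deg P\le k),
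\end{equation}
uniformly in $P$ and locally uniformly in $z$.

\begin{proof}[Proof of Theorem~\ref{thmA}]
\emph{Step 1: the orthogonal complement of $\mathcal K_k$.}
Take $m=k$, and let $\dist(x_j,E)\ge\delta$. Then $x_j$ is a zero of $W$ for large
$k$. With $L_j(x)=W(x)/(W'(x_j)(x-x_j))$, the vector
$\sum_i(w_i/w_j)^{1/2}L_j(x_i)v_i$ lies in $\mathcal K_k$. By \eqref{Wnodes}, (c)
and (A3), it differs from $v_j$ by at most $e^{-ck}$. There are $O(k)$ such nodes,
each of size $O(k^\rho)$. Thus every unit vector $q\perp\mathcal K_k$ satisfies
\begin{equation}\label{tail}
 \sum_{\dist(x_j,E)\ge\delta}(1+x_j^4)(v_j^Tq)^2\le e^{-ck}.
\end{equation}
It follows that $\limsup k^\rho\gamma_k\le\gamma_*$, and that $k^\rho q^TAq$ lies
within $o(1)$ of $E$, uniformly in $q$.

\emph{Step 2: the product of the subdiagonal entries.}
The least norm of a monic polynomial $P$ of degree $k$ is
$(\sum_jw_j)^{1/2}k^{\rho k}\beta_1\cdots\beta_k$. By \eqref{Wnodes} it is at most
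$e^{kF+o(k)}$. For $m=k+1$, the identity $1=\sum P(x_j)/W'(x_j)$ over the zeros of
$W$ shows that it is at least $e^{kF-o(k)}$. Stirling's formula gives
\begin{equation}\label{prod}
 \sum_{i\le k}\log\beta_i=\sum_{i\le k}\log(\beta_*i^{-\rho})+o(k).
\end{equation}
The assumptions persist when $k$ is replaced by any $l\in[k,3k]$. Hence Steps 1
and 2 hold uniformly for such $l$.

\emph{Step 3: short blocks.}
Fix a small $\epsilon>0$. Let $k\le l\le2k$ and $N=\lfloor\epsilon l\rfloor$.
Compress $(l^\rho A-\alpha_*I)/\beta_*$ to the span of $q_{l+1},\dots,q_{l+N}$. The
result is tridiagonal, with diagonal entries $a_i$ and subdiagonal entries $d_i>0$.
Its norm is at most $2+o(1)$ by Step 1, and
$\sum\log d_i\ge-(\rho\epsilon+o(1))N$ by \eqref{prod}. The test vectors $(1)_i$
and $((-1)^i)_i$ give
\[
 \Big|\sum a_i\Big|+2\sum d_i\le(2+o(1))N.
\]
Since $d-1-\log d\ge c(d-1)^2$ for $0<d\le3$, we obtain, for large $k$,
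\[
 \Big|\sum a_i\Big|\le C\epsilon N,\qquad \sum|d_i-1|\le C\sqrt\epsilon\,N.
\]
Next use the test vector $f_i=1+t\operatorname{sign}a_i$ with $t=\epsilon^{1/4}$:
\[
 (1+t^2)\sum a_i+2t\sum|a_i|=\sum a_if_i^2
 \le\sum(f_i-f_{i+1})^2+C\sqrt\epsilon\,N\le C'\sqrt\epsilon\,N.
\]
Hence $\sum|a_i|\le C\epsilon^{1/4}N$. Cover $(k,2k]$ by consecutive blocks. On each
block $l^\rho\sigma_i=1+O(\epsilon)$, and the one omitted subdiagonal entry is at
most $\gamma_l$. Letting $\epsilon\to0$ proves \eqref{ces}.

For $l=k$, the first two test vectors yield unit vectors $q\perp\mathcal K_k$ with
$k^\rho q^TAq=\alpha_*\pm2\beta_*+O(\sqrt\epsilon)$. This gives the matching lower
bound for both norms in the theorem.

Finally, $\pi^{-1}\int|\phi|^p=1$, so $\gamma_*=\max|\phi|>1$. As $0\in E$, Jensen's
inequality gives $\log\beta_*=\pi^{-1}\int\log|\phi|<0$. Thus
$\gamma_*\le4\beta_*<4$.
\end{proof}

\begin{rem}
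The observation $\gamma_k\approx\sigma_{k+1}$ of \cite{huang} is therefore correct
in this model up to a factor below $4$, for every $\rho>0$, but the ratio never
tends to one. In both cases of \eqref{special} the factor \emph{increases} with
$\rho$. By this measure the Lanczos approximation is closer to optimal for mildly
ill-posed problems than for moderately ill-posed ones.
\end{rem}

\section{Relationships between MR-II and LSQR}\label{lsqr}

LSQR uses the Krylov subspace of $A^2$ generated by $Ab$, at a cost of two
matrix-vector products per step. If $\hat Q_k$ is an orthonormal basis of that
subspace, its rank $k$ error is $\hat\gamma_k=\|A(I-\hat Q_k\hat Q_k^T)\|$. This
quantity does not depend on the signs of the eigenvalues.

\begin{thm}\label{thmL}
Assume {\rm(A1)--(A3)} for MR-II. Suppose also that the $\sigma_j$ are distinct and
satisfy {\rm(A2)} in place of the $\lambda_j$. Then
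$\hat\gamma_k/\sigma_{k+1}\to\Psi(\rho)$. The number $\vartheta=(\Psi(\rho)/\gamma_*)^p$
satisfies
\[
 \tfrac12<\vartheta\le1,\qquad \vartheta=1\iff\kappa=\tfrac12,\qquad
 \hat\gamma_{\lfloor\vartheta k\rfloor}/\gamma_k\to1.
\]
Thus LSQR needs asymptotically $2\vartheta\in(1,2]$ times as many products as MR-II
to reach the same rank approximation error.
\end{thm}

\begin{proof}
We have $\hat\gamma_k^2=\|(I-\hat Q_k\hat Q_k^T)A^2(I-\hat Q_k\hat Q_k^T)\|$.
Theorem~\ref{thmA} applies to $A^2$ with exponent $2\rho$ and $\kappa=1$. By
\eqref{special}, the limit of $\hat\gamma_k^2/\sigma_{k+1}^2$ is $\Psi(\rho)^2$.

It remains to bound $\vartheta$. Let $a=|\alpha_*|/(2\beta_*)$. For $0<t<1$ let
$m_a(t)$ be the measure of $\{\theta\in[0,\pi]:|a+\cos\theta|>t(1+a)\}$. Then
\[
 \gamma_*^{-p}=\frac p\pi\int_0^1t^{p-1}m_a(t)\,dt,\qquad
 m_a(t)=\arccos t_1+\arccos\min(1,t_2),
\]
where $t_1=t-a(1-t)$ and $t_2=t+a(1+t)$. The value $a=0$ gives $\Psi(\rho)^{-p}$.
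Let $a>0$. Clearly $m_a>\arccos t=m_0/2$. While $t_2<1$, the inequality
$|t_1|\le t_2$ gives
\[
 \partial_am_a=\frac{1-t}{\sqrt{1-t_1^2}}-\frac{1+t}{\sqrt{1-t_2^2}}<0.
\]
If $t_2\ge1$, then $m_a\le\arccos(2t-1)=2\arccos\sqrt t<m_0$. Hence
$m_0/2<m_a<m_0$, and integration completes the proof.
\end{proof}

\section{Convergence of the individual entries}\label{indiv}

From now on the weights form a fixed sequence, and only $n$ may depend on $k$. Put
$s_j=\sigma_j^{-p}$ and $\Lambda=\{s_j:\lambda_j>0\}$. We assume the following if
$\kappa>0$. If $\kappa<1$, we assume the same for $-A$, with $1-\kappa$ in place of
$\kappa$.
\begin{itemize}
\item[(B1)] $\Lambda$ is uniformly discrete, and
 $\#(\Lambda\cap[s,s+L])/L\to\kappa$ as $L\to\infty$, uniformly in $s\ge0$.
\item[(B2)] For some $d\in\R$ and $\epsilon_0>0$, the numbers $\omega_j=s_j^dw_j$
 satisfy $\sum_{s_j\in\Lambda\cap[0,L]}(\omega_j^{\epsilon_0}+\omega_j^{-\epsilon_0})=O(L)$.
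\item[(B3)] Let $\nu_s=\sum_{s_j\in\Lambda}\omega_j\delta_{s_j-s}$. For $s$ uniformly
 distributed on $[0,L]$, the measure $\nu_s$ converges in law as $L\to\infty$, with
 respect to the vague topology on Radon measures.
\end{itemize}
Condition (B3) is what we mean by limiting local statistics. It is a deterministic
condition, and it requires no relation between neighbouring weights.

\begin{thm}\label{thmB}
Under {\rm(A1)--(A3)} and {\rm(B1)--(B3)}, the measures
$\sum_j(v_j^Tq_{k+1})^2\delta_{x_j}$ tend weakly to the arcsine law of $E$, and
\[
 \alpha_k/\sigma_k\to\alpha_*,\qquad \beta_k/\sigma_k\to\beta_*.
\]
In particular, $\alpha_k=o(\sigma_k)$ if and only if $\kappa=1/2$.
\end{thm}

We prove the theorem in three parts. The use of entire functions as local limits of
extremal polynomials follows Lubinsky \cite{lubinsky}. The identification of the
limit by the argument of a Green function is the reflectionless property that is
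central in \cite{remling}.

\subsection{Two extremal problems}

Let $p_i$ be the orthonormal polynomials for $\|\cdot\|$, so that $p_i$ corresponds
to $q_{i+1}$. For nonreal $z$ put $\psi_i=\sum_jw_jp_i(x_j)/(x_j-z)$ and
\begin{align*}
 G_k(z)&=q_{k+1}^T(k^\rho A-zI)^{-1}q_{k+1},\\
 K_k(z)&=\sum_{i<k}|p_i(z)|^2=\max_{\deg P<k}\frac{|P(z)|^2}{\|P\|^2},\\
 M_k(z)&=\sum_{i\ge k}|\psi_i|^2=\min_{\deg P<k}\Big\|\frac1{x-z}-P\Big\|^2.
\end{align*}
For $i\le l$, orthogonality gives $\sum_jw_jp_i(x_j)p_l(x_j)/(x_j-z)=p_i(z)\psi_l$.
In particular $G_k=p_k(z)\psi_k$. Parseval's identity for $p_k(x)/(x-z)$ gives
\[
 |\im G_k|=|\im z|\,\big(|\psi_k|^2K_k+|p_k(z)|^2M_k\big)
 \ge2|\im z|\,|G_k|\sqrt{K_kM_k}.
\]
Thus
\begin{equation}\label{sin}
 \sin^2\arg G_k(z)\ge4|\im z|^2K_k(z)M_k(z).
\end{equation}
We shall show that the right-hand side is close to one at most points at a distance
from $E$ equal to a large multiple of $1/k$.

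\subsection{The local limit}

Assume $\kappa>0$, and parametrize the positive interior points of $E$ by
$x=u^{-\rho}$, where $u>u_0=(\alpha_*+2\beta_*)^{-p}$. We have
$\mu((u^{-\rho},\infty))=\pi^{-1}\int\min(1,u\phi_+^p)\,d\theta$. Hence the density
of $\mu$ in the variable $u$ is $\tau(u)/\pi$, where
\begin{equation}\label{tau}
 \tau(u)=\int_{\{0<\phi<u^{-\rho}\}}\phi^p\,d\theta,\qquad
 0<\tau(u)<\pi\kappa,\qquad \tau'(u)<0.
\end{equation}
The function $U$ vanishes on $E$, is symmetric under conjugation and is harmonic
off the real axis. By reflection and the jump relation for its normal derivative,
\begin{equation}\label{normal}
 U(v^{-\rho})=(\tau(u)+o(1))\,|\im v|\qquad\text{as the complex number }v\to u.
\end{equation}

Extend $\Lambda$ by the points $-j/\kappa$, $j\ge1$, with $\omega=1$, and include
them in $\nu_s$. This does not affect (B3). Fix an integer
$N\ge\max(2,2/\epsilon_0)$, write $\omega_t$ for the weight at $t\in\Lambda$, and put
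\[
 D(s)=\sup_{t\in\Lambda}\frac{\max(\omega_t,1/\omega_t)}{(1+|t-s|)^N}.
\]
Then $D(s)^{\epsilon_0}\le\sum_t(\omega_t^{\epsilon_0}+\omega_t^{-\epsilon_0})(1+|t-s|)^{-2}$,
and (B2) yields
\begin{equation}\label{tight}
 \int_0^LD(s)^{\epsilon_0}\,ds=O(L).
\end{equation}

Let $\mathcal S_\tau$ be the space of entire functions whose Fourier transforms lie
in $C_c^\infty(-\tau,\tau)$. Fix $\chi\in\mathcal S_1$ that is the Fourier transform
of an even probability density. Then $\chi(0)=1$, $|\chi|\le1$ on $\R$, and
$\chi(iy)\ge1$ for real $y$.

We use Beurling's sampling theorem \cite{beurling}: \emph{if a uniformly discrete
set $\Lambda\subset\R$ has lower uniform density greater than $\tau/\pi$, then
$\sup_\R|H|\le C\sup_\Lambda|H|$ for all entire $H$ of exponential type at most
$\tau$ that are bounded on $\R$.} Apply it, with a slightly larger type, to
$H(\cdot)\chi(\epsilon(\cdot-\xi))$ for real $\xi$, and then use the
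Phragm\'en--Lindel\"of principle. For $\tau<\pi\kappa$ and the same functions $H$
we get
\begin{equation}\label{samp}
 |H(\zeta)|\le C(1+|\zeta|)^Ne^{\tau|\im\zeta|}
 \sup_{t\in\Lambda-s}\frac{|H(t)|}{(1+|t|)^N},
\end{equation}
with $C$ independent of $s\in\R$ and $\zeta\in\mathbb C$.

For a measure $\nu$ of polynomial growth and $y>0$, define
\[
 K_\nu(\tau,y)=\sup_{0\ne g\in\mathcal S_\tau}\frac{|g(iy)|^2}{\int|g|^2\,d\nu},
 \qquad \Phi_y(\tau)=\log K_\nu(\tau,y)-2\tau y.
\]
The supremum may be taken over a countable set, so it is measurable in $(\nu,\tau)$.

\begin{lem}\label{local}
Suppose that $u_k\to u>u_0$, that $\nu_{ku_k}\to\nu$ vaguely, and that $D(ku_k)$ is
bounded.
\begin{itemize}
\item[(a)] $\Phi_y$ is finite and nondecreasing on $(0,\pi\kappa)$. At each point of
this interval, $\Phi_y=o(y)$ as $y\to\infty$.
\item[(b)] Let $\tau=\tau(u)$, $z_k=(u_k+iy/k)^{-\rho}$, $R>0$ and
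$\tau+R/y<\pi\kappa$. Then
\[
 \liminf_{k\to\infty}\ \sin^2\arg G_k(z_k)\ge(1-e^{-2R})^2
 \exp\big(\Phi_y(\tau)-\Phi_y(\tau+R/y+0)\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
The bound on $D(ku_k)$ gives $\int|g|^2d\nu_{ku_k}\to\int|g|^2d\nu$ for every
Schwartz function $g$.

(a) Multiplication of $g$ by $e^{-it\zeta}$, $t>0$, shows that
$K_\nu(\tau+t,y)\ge e^{2ty}K_\nu(\tau,y)$. The function
$\chi(\delta\zeta)e^{-i(\tau-\delta)\zeta}$ gives
$K_\nu(\tau,y)\ge c_\delta e^{2(\tau-\delta)y}$ for every small $\delta>0$. For
$t\in\Lambda-ku_k$ we have $|g(t)|^2\le C(1+|t|)^N\int|g|^2d\nu_{ku_k}$. Inserting
this in \eqref{samp} and letting $k\to\infty$ gives
$K_\nu(\tau,y)\le C(1+y)^{2N}e^{2\tau y}$.

(b) Use the coordinate $x=X(\zeta)=(u_k+\zeta/k)^{-\rho}$. Multiply all weights by
$(ku_k)^d$; this changes neither $G_k$ nor (A3). The nodes near $u^{-\rho}$ are then
$X(\zeta_j)$ with $\zeta_j\in\Lambda-ku_k$, and their weights are
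$\omega_j(1+\zeta_j/(ku_k))^{-d}$.

Given a small $\delta>0$, use \eqref{normal} to choose $0<r\le\delta/4$ such that,
on $|\zeta|\le2rk$ and for large $k$, the map $kX$ is uniformly bi-Lipschitz and
\begin{equation}\label{Uloc}
 (\tau-\delta)|\im\zeta|\le kU(X(\zeta))\le(\tau+\delta)|\im\zeta|.
\end{equation}
Let $\mathcal C$ be a circle about $0$ with radius in $[rk,rk+1]$, whose distance
from $\Lambda-ku_k$ and from the zeros of $S(\zeta)=\sin((\tau+2\delta)\zeta)$ is
bounded below. Since $\operatorname{Re}\zeta^2=|\zeta|^2-2(\im\zeta)^2$,
\begin{equation}\label{gauss}
 |e^{-\zeta^2/k}|\,e^{-\delta|\im\zeta|}\le e^{-r^2k}\qquad(\zeta\in\mathcal C).
\end{equation}
For $f$ analytic on and inside a contour, and $V$ entire without zeros on the
contour, put
\begin{equation}\label{hermite}
 \mathcal I_Vf(x)=\frac1{2\pi i}\oint f(t)\frac{V(t)-V(x)}{V(t)(t-x)}\,dt
 =f(x)\mathbf 1_{\rm inside}(x)-\frac{V(x)}{2\pi i}\oint\frac{f(t)\,dt}{V(t)(t-x)}.
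\end{equation}

\emph{A lower bound for $K_k$.}
Let $g\in\mathcal S_\tau$, and take $\delta$ so small that
$g\in\mathcal S_{\tau-2\delta}$. Regard $f=g(\zeta)e^{-\zeta^2/k}$ as a function of
$x$. Use the contour $X(\mathcal C)$ and $V=e^{-kF}W$ with $m=k$. Then
$P=\mathcal I_Vf$ is a polynomial of degree less than $k$.

The contour is at distance at least $c/k$ from all nodes. By Lemma~\ref{lemW}(b),
\eqref{Uloc} and \eqref{gauss}, $|f/V|\le e^{-r^2k+o(k)}$ on it. Also
$|V|\le e^{o(k)}$ at $z_k$ and, by \eqref{Wnodes}, at all nodes. So the last term
of \eqref{hermite} is exponentially small at these points. With (A3) this gives
$P(z_k)\to g(iy)$ and $\|P\|^2\to\int|g|^2d\nu$. Hence
\begin{equation}\label{Klow}
 \liminf K_k(z_k)\ge K_\nu(\tau,y).
\end{equation}

\emph{A lower bound for $M_k$.}
Put $m_k=|\im z_k|^2M_k(z_k)/y^2$. We claim that
\begin{equation}\label{Mlow}
 \liminf m_k\ge\frac{\sinh^2R}{y^2K_\nu(\tau+R/y+0,y)}.
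\end{equation}
We may pass to a subsequence on which $m_k\to m_\infty<\infty$. Let $P_k$ attain the
minimum in $M_k(z_k)$, and let $h_k=1-(x-z_k)P_k$. Then $\deg h_k\le k$,
$h_k(z_k)=1$, and
\begin{equation}\label{Msum}
 \sum_jw_j\frac{|h_k(x_j)|^2}{|x_j-z_k|^2}=M_k(z_k)=O(k^2).
\end{equation}
In particular $\|h_k\|\le k^C$.

Set $f(\zeta)=h_k(X(\zeta))e^{-\zeta^2/k}$, and let $H_k=\mathcal I_Sf$, formed in
the $\zeta$-plane with the contour $\mathcal C$. The function $H_k$ is entire, of
type at most $\tau+2\delta$, and bounded on $\R$. On $\mathcal C$ we have
$|S|\ge ce^{(\tau+2\delta)|\im\zeta|}$. Thus \eqref{BW}, \eqref{Uloc} and
\eqref{gauss} give $|f/S|\le e^{-r^2k+o(k)}$ there. It follows that
$H_k-f\mathbf 1_{\rm inside}\to0$, uniformly on $\Lambda-ku_k$ and on compact sets.

By \eqref{Msum} and the bound on $D(ku_k)$, we have
$|f(\zeta_j)|^2\le C(1+|\zeta_j|)^{N+2}$ at the nodes inside $\mathcal C$. For
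$\tau+2\delta<\pi\kappa$, inequality \eqref{samp} now gives
\[
 |H_k(\zeta)|\le C(1+|\zeta|)^Ne^{(\tau+2\delta)|\im\zeta|},
\]
with $C$ independent of $k$. A subsequence converges locally uniformly to an entire
function $h$ with the same bound, and $h(iy)=1$. For bounded $\zeta_j$ we have
$y|x_j-z_k|/|\im z_k|=|\zeta_j-iy|+o(1)$. Restricting the sum in \eqref{Msum} to
bounded sets and passing to the limit, we find
\[
 \int\frac{|h(\xi)|^2}{|\xi-iy|^2}\,d\nu(\xi)\le m_\infty.
\]
By the Paley--Wiener theorem, the function
\[
 g(\zeta)=h(\zeta)\,\frac{\sin(R(\zeta+iy)/y)}{\zeta+iy}\,\chi(\delta\zeta)
\]
belongs to $\mathcal S_{\tau+R/y+4\delta}$. It satisfies
$|g(iy)|\ge\sinh R\cosh R/y$ and $\int|g|^2d\nu\le m_\infty\cosh^2R$. Hence
$m_\infty K_\nu(\tau+R/y+4\delta,y)\ge\sinh^2R/y^2$. Letting $\delta\to0$ proves
\eqref{Mlow}.

Finally, \eqref{sin}, \eqref{Klow} and \eqref{Mlow} give (b), because
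$4e^{-2R}\sinh^2R=(1-e^{-2R})^2$.
\end{proof}

\subsection{Averaging over the spectrum}

\begin{proof}[Proof of Theorem~\ref{thmB}]
By \eqref{tail}, the measures in the theorem are tight, and each limit is a
probability measure on $E$. Pass to a convergent subsequence, and let $G$ be the
locally uniform limit of $G_k$ off the real axis.

Suppose $\kappa>0$. Fix a compact interval $J\subset(u_0,\infty)$, and let $u$ be
uniformly distributed on $J$. By (B3), $\nu_{ku}$ has the same limit law when $u$ is
conditioned to lie in any subinterval of $J$. Therefore $(u,\nu_{ku})$ converges in
law to a pair $(u,\nu)$ in which \emph{$\nu$ is independent of $u$}. By
\eqref{tight}, the variables $D(ku)$ are tight. Passing to a further subsequence
and using Skorokhod's representation, we may assume that the hypotheses of
Lemma~\ref{local} hold almost surely. Put
$\theta_k(v)=|\arg G_k(v^{-\rho})|\in(0,\pi)$. For fixed $R$ and large $y$, Fatou's
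lemma gives
\begin{equation}\label{fatou}
 \limsup_{k\to\infty}\frac1{|J|}\int_J\cos^2\theta_k(u+iy/k)\,du
 \le2e^{-2R}+\mathbb E\min\big\{1,\ \Phi_y(\tau(u)+R/y+0)-\Phi_y(\tau(u))\big\}.
\end{equation}

By \eqref{tau}, the variable $\tau(u)$ has a bounded density on an interval
$[\tau_1,\tau_2]\subset(0,\pi\kappa)$, and it is independent of $\nu$. Fix
$\tau_3\in(\tau_2,\pi\kappa)$. For almost every $\nu$, Lemma~\ref{local}(a) shows
that
\[
 \int_{\tau_1}^{\tau_2}\big(\Phi_y(\tau+R/y+0)-\Phi_y(\tau)\big)\,d\tau
 \le\frac Ry\big(\Phi_y(\tau_3)-\Phi_y(\tau_1)\big)\to0\qquad(y\to\infty).
\]
By dominated convergence, the expectation in \eqref{fatou} tends to zero. Since $R$
is arbitrary,
\begin{equation}\label{L1}
 \lim_{y\to\infty}\ \limsup_{k\to\infty}\int_J
 \Big|\theta_k(u+iy/k)-\frac\pi2\Big|\,du=0.
\end{equation}

The functions $v\mapsto\theta_k(v+iy/k)-\pi/2$ are harmonic and bounded by $\pi/2$
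on a fixed thin rectangle with base $J$. Inside it they converge to
$|\arg G(v^{-\rho})|-\pi/2$. Harmonic measure at an interior point has a bounded
density on the base. So \eqref{L1} shows that the modulus of the limit is at most
$\pi/2$ times the harmonic measure of the other three sides. Hence $|\arg G|$ has
boundary value $\pi/2$ at every positive interior point of $E$. If $\kappa<1$, the
argument for $-A$ gives the same at the negative interior points.

To the left of $E$ the function $G$ is positive, and to the right it is negative.
Thus the bounded harmonic function $\arg G$ on the upper half-plane has, almost
everywhere, the same boundary values as the argument of the Stieltjes transform of
the arcsine law of $E$. The two transforms are therefore proportional, and they are
equal because both measures have mass one. This identifies every subsequential limit.

By \eqref{tail}, the moments up to order four also converge. Write
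$\tilde\beta_i=k^\rho\beta_i$. The first two moments give
\[
 k^\rho\alpha_{k+1}\to\alpha_*,\qquad
 \tilde\beta_k^2+\tilde\beta_{k+1}^2\to2\beta_*^2.
\]
These relations also hold with $k$ shifted by any fixed integer. The fourth moment
about $\alpha_*$ then gives
\[
 (\tilde\beta_k^2+\tilde\beta_{k+1}^2)^2+\tilde\beta_{k-1}^2\tilde\beta_k^2
 +\tilde\beta_{k+1}^2\tilde\beta_{k+2}^2\to6\beta_*^4.
\]
Since $\tilde\beta_{i+2}^2-\tilde\beta_i^2\to0$ for $i=k-1,k$, it follows that
$\tilde\beta_k^2\tilde\beta_{k+1}^2\to\beta_*^4$. Hence
$(\tilde\beta_k^2-\tilde\beta_{k+1}^2)^2\to0$ and $\tilde\beta_k\to\beta_*$.
\end{proof}

\subsection{White noise, and the need for (B3)}

\begin{cor}\label{noise}
Let $\sigma_j=(j+d_0+o(1))^{-\rho}$, and let the signs of the $\lambda_j$ be
eventually periodic. Let $v_j^Tb=\hat b_j+\eta\xi_j$, where $\hat b_j\to0$, $\eta>0$
is fixed and the $\xi_j$ are independent standard normal variables. Suppose that
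$n/k\to\infty$ and $\log n=o(k)$. Then, for MINRES and for MR-II, almost surely
\[
 \alpha_k/\sigma_k\to\alpha_*,\qquad\beta_k/\sigma_k\to\beta_*,\qquad
 \gamma_k/\sigma_{k+1}\to\gamma_*.
\]
The same limits hold for noise-free data with $|v_j^Tb|=\sigma_j^{1+\beta}$. For
MR-II with $\rho>1/2$, the condition $\log n=o(k)$ may be dropped and $n=\infty$ is
allowed.
\end{cor}

\begin{proof}
Conditions (A1), (A2) and (B1) are immediate. Almost surely $|v_j^Tb|\ge j^{-2}$ for
large $j$ and $\sum_{j\le n}(v_j^Tb)^2=O(n)$, which gives (A3). For MR-II with
$\rho>1/2$ the weights are almost surely summable.

Choose $d$ so that $\omega_j=(v_j^Tb)^2$. The variables $\omega_j^{\pm1/8}$ are
independent with bounded second moments, so the strong law gives (B2).

For (B3) it suffices to average $\exp(-\int f\,d\nu_s)$ for $f$ in a suitable
countable family of nonnegative continuous functions of compact support. Replacing
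$s_j$ by $j+d_0$ and $\omega_j$ by $\eta^2\xi_j^2$ changes $\int f\,d\nu_s$ by
$o(1)\sum_{|j-s|\le C}(1+\xi_j^2)$. This has average zero in the limit. After the
replacement, the integrals of $\exp(-\int f\,d\nu_s)$ over successive periods in $s$
eventually form a bounded, stationary, finitely dependent sequence. The strong law
gives (B3). In the noise-free case choose $d$ so that $\omega_j=1$.
\end{proof}

Changing every weight by a factor close to one preserves (A3), (B1) and (B2). The
next theorem therefore shows that (B3) cannot be omitted.

\begin{thm}\label{thmC}
Let $n=\infty$, and let the assumptions of Theorem~\ref{thmB} hold. There is a
sequence $t_j\in[-1,1]$ such that, for every sufficiently small $\epsilon>0$, the
weights $w_j(1+\epsilon t_j)$ produce a sequence $\beta_k/\sigma_k$ that does not
converge.
\end{thm}

\begin{proof}
For the unperturbed process write $q_k(j)=v_j^Tq_k$ and
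$\Delta_k(j)=q_{k+1}(j)^2-q_k(j)^2$. We first show that $\|\Delta_k\|_{\ell^1}$ does
not tend to zero. If it did, then $|q_{k+1}|-|q_k|\to0$ in $\ell^2$. By
Theorem~\ref{thmB} and the Lanczos recurrence,
\[
 \|\beta_*^{-1}(k^\rho A-\alpha_*I)q_{k+1}-q_k-q_{k+2}\|\to0.
\]
Together these facts imply
\[
 \sum_j\dist\big((x_j-\alpha_*)/\beta_*,\{0,\pm2\}\big)^2\,q_{k+1}(j)^2\to0,
\]
which contradicts the arcsine limit. By Schur's theorem, weakly null sequences in
$\ell^1$ tend to zero in norm. Hence there are $t_j\in[-1,1]$ with
$\limsup|\sum_jt_j\Delta_k(j)|>0$.

For the perturbed weights, the Gram matrix of the first $k+1$ unperturbed
orthonormal polynomials is $I+\epsilon B$, with $\|B\|\le1$. Its Schur complement in
the last position is
\[
 1+\epsilon\sum_jt_jq_{k+1}(j)^2+O(\epsilon^2),
\]
uniformly in $k$. This is the factor by which the least squared norm of a monic
polynomial of degree $k$ changes. Dividing the factors for $k$ and $k-1$, we see that
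the perturbed entry $\beta_k'$ satisfies
\[
 (\beta_k'/\beta_k)^2=1+\epsilon\sum_jt_j\Delta_k(j)+O(\epsilon^2).
\]
For small $\epsilon$ this does not tend to one, so $\beta_k'/\sigma_k\not\to\beta_*$.
By \eqref{ces}, no other limit is possible.
\end{proof}

\section{Examples}\label{examples}

The table evaluates \eqref{special} and Theorem~\ref{thmL}. Its entries come from the
formulas; we report no numerical experiments.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\rho=1/2$ & $\rho=1$ & $\rho=2$\\
\midrule
$\gamma_*$ for $\kappa=1/2$, and the limit for LSQR & $\sqrt2$ & $\pi/2$ & $1.719$\\
$\gamma_*$ for definite $A$ & $\sqrt{8/3}$ & $2$ & $\pi^2/4$\\
Cost ratio $2\vartheta$ for definite $A$ & $3/2$ & $\pi/2$ & $1.669$\\
\bottomrule
\end{tabular}
\end{center}

For $\rho=1$, subtracting the two equations in \eqref{const} gives
$\alpha_*=2\kappa-1$. The normalized diagonal then measures the excess of positive
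over negative eigenvalues.

Lambert's continued fraction for $\tan(1/z)$ provides an exact check. It corresponds
to the eigenvalues $\pm1/((j-\frac12)\pi)$ with weights equal to their squares, and it
has $\alpha_k=0$ and $\beta_k=(4k^2-1)^{-1/2}$. Here $\sigma_k\sim2/(\pi k)$, so
$\beta_k/\sigma_k\to\pi/4=\Psi(1)/2$, in agreement with Theorem~\ref{thmB}.

The integral operator behind the test problem {\sf deriv2} \cite{hansen} has
eigenvalues $-(\pi j)^{-2}$. For MR-II applied to this operator with white noise,
Corollary~\ref{noise} gives, almost surely,
\[
 \alpha_k\sim-\frac1{8k^2},\qquad\beta_k\sim\frac1{16k^2},\qquad
 \gamma_k\sim\frac1{4k^2}.
\]

The kernel of {\sf phillips} has a Fourier transform proportional to
$\sin(3t)/(t(t^2-\pi^2/9))$, which changes sign periodically at high frequencies.
This suggests $\rho=3$ and $\kappa=1/2$. For these values our limits are
$\alpha_*=0$ and $\beta_*>0$, which is the behaviour observed in \cite{huang}. We have
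not verified our assumptions for this operator, so this is an interpretation of the
experiment and not a theorem about it.

\section{Conclusions}\label{concl}

For power-law spectra satisfying (A1)--(A3), the exponent $\rho$ and the fraction
$\kappa$ of positive eigenvalues determine the asymptotic error of the Lanczos
approximation and the mean size of the Lanczos entries. The error is within a factor
less than four of the optimum. Equal proportions of the two signs are the only case in
which the diagonal is negligible. When the singular values are separated, they are
also the only case in which MR-II reaches a given $\gamma_k$ with half the products of
LSQR. The individual entries converge under (B1)--(B3). Small structured changes in
the starting vector can prevent this convergence, but in the setting of
Corollary~\ref{noise} white noise almost surely does not.

These results concern the Lanczos factorization, and they make no claim about the
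errors of the regularized solutions. We have not obtained rates of convergence. We
have also not treated the individual entries when the noise level tends to zero with
$k$; in that regime we prove only Theorems~\ref{thmA} and~\ref{thmL}.

\begin{thebibliography}{99}

\bibitem{bkmm} J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin and P. D. Miller,
\emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}, Princeton
University Press, 2007.

\bibitem{bmw} V. Balasubramanian, J. M. Magan and Q. Wu, A tale of two Hungarians:
tridiagonalizing random matrices, arXiv:2208.08452.

\bibitem{beckermann} B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of
conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001), 300--329.

\bibitem{beurling} A. Beurling, Balayage of Fourier--Stieltjes transforms, in
\emph{The Collected Works of Arne Beurling}, Vol.~2, Birkh\"auser, 1989.

\bibitem{denisov} S. A. Denisov, On Rakhmanov's theorem for Jacobi matrices,
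\emph{Proc. Amer. Math. Soc.} 132 (2004), 847--852.

\bibitem{dragnev} P. D. Dragnev and E. B. Saff, Constrained energy problems with
applications to orthogonal polynomials of a discrete variable, \emph{J. Anal. Math.}
72 (1997), 223--259.

\bibitem{gazzola} S. Gazzola, E. Onunwor, L. Reichel and G. Rodriguez, On the Lanczos
and Golub--Kahan reduction methods applied to discrete ill-posed problems,
\emph{Numer. Linear Algebra Appl.} 23 (2016), 187--204.

\bibitem{hanke95} M. Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed
Problems}, Longman, 1995.

\bibitem{hansen} P. C. Hansen, Regularization Tools version 4.0 for Matlab 7.3,
\emph{Numer. Algorithms} 46 (2007), 189--194.

\bibitem{huang} Y. Huang and Z. Jia, On regularizing effects of MINRES and MR-II for
large scale symmetric discrete ill-posed problems, arXiv:1503.03936.

\bibitem{jia} Z. Jia, The low rank approximations and Ritz values in LSQR for linear
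discrete ill-posed problems, arXiv:1811.03454.

\bibitem{kuijlaars} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos
method?, \emph{SIAM J. Matrix Anal. Appl.} 22 (2000), 306--321.

\bibitem{kva} A. B. J. Kuijlaars and W. Van Assche, The asymptotic zero distribution
of orthogonal polynomials with varying recurrence coefficients, \emph{J. Approx.
Theory} 99 (1999), 167--197.

\bibitem{lubinsky} D. S. Lubinsky, Universality limits in the bulk for arbitrary
measures on compact sets, \emph{J. Anal. Math.} 106 (2008), 373--394.

\bibitem{paige75} C. C. Paige and M. A. Saunders, Solution of sparse indefinite
systems of linear equations, \emph{SIAM J. Numer. Anal.} 12 (1975), 617--629.

\bibitem{paige82} C. C. Paige and M. A. Saunders, LSQR: an algorithm for sparse linear
equations and sparse least squares, \emph{ACM Trans. Math. Software} 8 (1982), 43--71.

\bibitem{rakhmanov} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros
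of the extremal polynomials of a discrete variable, \emph{Sb. Math.} 187 (1996),
1213--1228.

\bibitem{remling} C. Remling, The absolutely continuous spectrum of Jacobi matrices,
\emph{Ann. of Math.} 174 (2011), 125--171.

\end{thebibliography}

\end{document}
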